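\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nz}{\|\mathbf{z}\|}
\DeclareMathOperator{\sgn}{sign}

\title{A Little Greed Can Work Best:\\ Superpolynomial Speedups for Sampling Kaczmarz-Motzkin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sampling Kaczmarz-Motzkin (SKM) method solves $A\ve{x}=\ve{b}$ by drawing $\beta$ equations and projecting onto the most violated one. Its endpoints are Randomized Kaczmarz (RK) and Motzkin's Method (MM). Existing bounds credit SKM with at most $\beta$ times the rate of RK, which only repays the cost of reading $\beta$ rows. We show that the true gain is not bounded by any function of $\beta$. For each fixed $\beta\ge2$ we construct matrices with $n$ columns and polynomially many unit rows on which the mean-square linear convergence rate of SKM, from every starting point, is $e^{c\sqrt n}$ times the worst-case rate of RK with any sampling probabilities. On the same matrices SKM beats MM by such a factor, even per iteration. The reason is that greedy selection can drive the error out of the slow singular directions and keep it out. We also prove that for ill-conditioned matrices the gain is at most $(16\beta)^n$, and that a large gap above the smallest singular value reduces it to $O(\beta)$.
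\end{abstract}

\section{Introduction}

Row-action methods solve a consistent system $A\ve{x}=\ve{b}$, with $A\in\R^{m\times n}$, while reading only a few equations at a time. Throughout, $A$ has full column rank and its rows $\ve{a}_i^\top$ have unit Euclidean norm. We write $\ve{x}^*$ for the solution, $\ve{e}_k=\ve{x}_k-\ve{x}^*$ for the error, and
\[
\lambda=\lambda(A)=\sigma_{\min}^2(A)/m .
\]
A Kaczmarz step \cite{Kac} with row $i$ is the projection
\[
\ve{e}_{k+1}=\ve{e}_k-(\ve{a}_i^\top\ve{e}_k)\,\ve{a}_i ,
\]
where $\ve{a}_i^\top\ve{e}_k=\ve{a}_i^\top\ve{x}_k-b_i$ is the residual of that row.

The \emph{Randomized Kaczmarz (RK)} method \cite{SV} draws $i$ at random. \emph{Motzkin's Method (MM)} \cite{Agmon,MS} takes the row of largest absolute residual. The \emph{Sampling Kaczmarz-Motzkin (SKM)} method of De Loera, Haddock and Needell \cite{DHN} draws a uniformly random set of $\beta$ rows and takes the row of largest absolute residual in that set. Thus $\beta=1$ is RK and $\beta=m$ is MM. Ties are broken by an arbitrary fixed ordering of the rows. We measure speed by the worst-case mean-square rate
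\[
r_\beta(A)=\liminf_{k\to\infty}\ -\frac1k\log\sup_{\|\ve{e}_0\|=1}\E\|\ve{e}_k\|^2 .
\]

Haddock and Ma \cite{HM} proved that the progress of SKM can grow with $\beta$, and they raised the problem of finding the best sample size. An iteration reads $\beta$ rows, so the underlying question is whether greed can substantially more than pay for itself. How large can $r_\beta/(\beta r_1)$ be? The known bounds suggest that it is at most a constant, and that MM is essentially the fastest member of the family per iteration. We show that both suggestions are false, already for $\beta=2$.

\section{Previous Results}

Table~\ref{tab:rates} lists guarantees of the form $\E[\|\ve{e}_{k+1}\|^2\mid\ve{e}_k]\le(1-r)\|\ve{e}_k\|^2$. For RK the guarantee is sharp up to a factor of about two. Indeed, if $\ve{e}_0$ is a bottom right singular vector, then $\E\ve{e}_k=(1-\lambda)^k\ve{e}_0$ (see \cite{Stein}), so
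\begin{equation}\label{eq:rk}
\lambda\le r_1\le-2\log(1-\lambda).
\end{equation}
For SKM, the bound of \cite{HM} involves the dynamic range $\gamma_k\in[1,\beta]$ of the residual, and in the best case it gives $\beta\lambda$. For MM, Nutini et al.\ \cite{Nut} and Gower et al.\ \cite{GMMN} use a Hoffman-type constant. It is at least as large as the constant of RK with any fixed probabilities, including the optimized ones of \cite{GR}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Method & Guaranteed $r$ & Upper bound on this guarantee\\ \hline
RK \cite{SV} & $\lambda$ & $\lambda$\\
SKM \cite{DHN} & $\lambda$ & $\lambda$\\
SKM \cite{HM} & $\beta\lambda/\gamma_k$ & $\beta\lambda$\\
MM \cite{Nut,GMMN} & $\min_{\|\ve{v}\|=1}\|A\ve{v}\|_\infty^2$ & $m\lambda$\\ \hline
\end{tabular}
\caption{One-step guarantees for matrices with unit rows.}\label{tab:rates}
\end{table}

These bounds allow the error to point in a slow direction at every step. The multi-step analysis in \cite{Nut} exploits orthogonality between rows, and MM terminates when all rows are orthogonal. For a fixed sample size, however, we know of no earlier example in which $r_\beta/r_1$ is unbounded. To state our result in its simplest form, define the largest gain on ill-conditioned systems in dimension $n$,
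\[
\mathcal S_\beta(n)=\lim_{t\downarrow0}\ \sup\{r_\beta(A)/\lambda(A):\ A\text{ has $n$ columns and }\lambda(A)\le t\}.
\]
By \eqref{eq:rk}, $\mathcal S_1(n)\le2$.

\begin{corollary}\label{cor:main}
For every $\beta\ge2$ there is $c>0$ such that, for all large even $n$,
\[
e^{c\sqrt n}\le \mathcal S_\beta(n)\le(16\beta)^n .
\]
Moreover, there are matrices with $n$ columns for which $r_\beta\ge e^{c\sqrt n}\max(r_1,r_m)$.
\end{corollary}

The jump from one sample to two recalls the power of two choices in load balancing \cite{ABKU}, although the mechanism is different. Our proof borrows three ideas. Passing a solution from slow eigenmodes to successively faster ones goes back to the counterexamples to unique continuation of Pli\'s \cite{Plis} and Miller \cite{Miller}; see \cite{Rowan} for a recent use. Holding a coordinate at zero with a discontinuous force is the principle of sliding mode control \cite{Utkin}. Deducing the stability of a Markov chain from its deterministic limits is the fluid limit method \cite{Dai}. Our task is to make the unmodified SKM rule produce such a transfer by itself, on one fixed matrix and from every starting point.

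\section{Main Results}

\begin{theorem}\label{thm:main}
For every $\beta\ge2$ there are $c,C>0$ with the following property. For every large even $n$ there are matrices $A\in\R^{m\times n}$ with unit rows, $m\le Cn^6$, and arbitrarily small $\lambda>0$, such that:
\begin{enumerate}
\item[(i)] SKM with sample size $\beta$ satisfies, for every $\ve{e}_0$ and every $k\ge Cn/\lambda$,
\[
\E\|\ve{e}_k\|^2\le\exp\big(-e^{c\sqrt n}\lambda k\big)\|\ve{e}_0\|^2 .
\]
\item[(ii)] For RK with any fixed sampling probabilities, there is $\ve{e}_0\ne0$ such that $\E\|\ve{e}_k\|^2\ge e^{-Cn\lambda k}\|\ve{e}_0\|^2$ for all $k$.
\item[(iii)] There is $\ve{e}_0\neq0$ from which MM satisfies $\|\ve{e}_k\|^2\ge e^{-Cn\lambda k}\|\ve{e}_0\|^2$ for all $k$. The same holds for every rule that always selects a row with at least half the largest absolute residual.
\end{enumerate}
\end{theorem}

Sections~\ref{sec:matrix}--\ref{sec:cascade} contain the proof. Part (iii) covers the greedy randomized Kaczmarz method of Bai and Wu \cite{BW}. Since $\beta$ is fixed, the separations persist when arithmetic operations are counted instead of iterations.

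Our second theorem limits the effect. It shows that a large gain requires a long chain of singular values with no large gap.

\begin{theorem}\label{thm:gap}
Let $\lambda=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A^\top A/m$, and put $\lambda_{n+1}=\infty$. If $16\beta\lambda_j\le\min(1,\lambda_{j+1})$, then $r_\beta\le16\beta\lambda_j$. In particular, $r_\beta\le(16\beta)^n\lambda$ whenever the right side is at most $1$.
\end{theorem}

\begin{proof}
We use a cone argument. Let $P$ project onto the first $j$ eigenvectors, and put $Q(\ve{e})=\|P\ve{e}\|^2-\|\ve{e}-P\ve{e}\|^2=2\|P\ve{e}\|^2-\|\ve{e}\|^2$. If the selected row is $\ve{a}$ and $t=\ve{a}^\top\ve{e}$, then
\[
Q(\ve{e}-t\ve{a})\ge Q(\ve{e})+t^2-4t\,\ve{a}^\top P\ve{e}\ge Q(\ve{e})+\tfrac12t^2-8(\ve{a}^\top P\ve{e})^2 .
\]
The maximum over a sample is at least the average, so $\E t^2\ge\|A\ve{e}\|^2/m\ge16\beta\lambda_j\|\ve{e}-P\ve{e}\|^2$. Each row is selected with probability at most $\beta/m$, so $\E(\ve{a}^\top P\ve{e})^2\le\beta\lambda_j\|P\ve{e}\|^2$. Hence $\E Q(\ve{e}_{k+1})\ge(1-8\beta\lambda_j)\E Q(\ve{e}_k)$. For a unit vector $\ve{e}_0$ in the range of $P$,
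\[
\E\|\ve{e}_k\|^2\ge\E Q(\ve{e}_k)\ge(1-8\beta\lambda_j)^k\ge e^{-16\beta\lambda_jk}.
\]
For the last claim take the first $j$ with $\lambda_{j+1}\ge16\beta\lambda_j$. It satisfies $\lambda_j\le(16\beta)^{n-1}\lambda$.
\end{proof}

Corollary~\ref{cor:main} follows from the two theorems, after decreasing $c$.

\begin{remark}(Typical runs)
The slowness of uniform RK is not caused by rare events. Start it at a unit bottom singular vector $\ve{v}$. The squared residuals of the selected rows sum to at most $1$, and $(\ve{a}_i^\top\ve{v})^2\le m\lambda$ for all $i$. So $\ve{v}^\top\ve{e}_k$ has mean $(1-\lambda)^k$ and variance at most $m\lambda$. When $\lambda$ is small and $k=\lceil Cn/\lambda\rceil$, the error of RK is therefore at least $e^{-O(n)}$ with high probability, while the mean squared error of SKM is at most $\exp(-e^{c\sqrt n})$.
\end{remark}

\begin{remark}(Scope)
Theorem~\ref{thm:main} concerns specially built matrices and high accuracy. The constant $c$ is very small, and we do not quantify how small $\lambda$ must be. We make no claim about typical matrices, or about methods with momentum.
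\end{remark}

\section{Construction of the Matrix}\label{sec:matrix}

\subsection{Parameters and Coordinates}

Let $n=2N+2$. Given $\beta$, we choose the following in order: a small $\eta$ with $1/\eta$ an integer, a large $N$, a large multiple $B$ of $4$, a small $\kappa\in(0,1)$, and a small $\eps>0$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\beta$, and in particular not on $\eta$. Constants in $O_*(\cdot)$ may depend on every parameter except $\eps$. We write $o(1)$ for a quantity that can be made arbitrarily small, uniformly over the states considered, by the successive choices of $B$, $\kappa$ and $\eps$. Put
\[
p=\eta^3,\qquad \alpha=\sqrt{1-\eta^2},\qquad M=\sqrt N,\qquad \mu=p/N,\qquad H=(5M-\kappa)/\eta,
\]
\[
\varphi=\frac{c_0\eta p^2}{\sqrt N},\qquad g=\frac{\varphi}{6p},\qquad d_j=(1+g)^{-(j-1)/2},\qquad T=\sum_{j=2}^N\frac{24}{\varphi d_j^2},\qquad \theta=2e^{-pT/4}.
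\]
The constant $c_0=c_0(\beta)\in(0,1)$ comes from Proposition~\ref{prop:drift}. That proof works for any $d_j\in(0,1]$ and any fixed $T,\theta>0$, so the definition is not circular.

Write the error as
\[
\ve{e}=(\eps s,\ \eps y_0,\ \eps y_1,\dots,\eps y_N,\ z_1/d_1,\dots,z_N/d_N).
\]
We call $s,y_0,\dots,y_N$ the \emph{registers} and $z_1,\dots,z_N$ the \emph{levels}. Level $1$ is the fastest and level $N$ the slowest. Put $z_{N+1}=0$ and $D=\operatorname{diag}(d_j)$.

We specify a row by a linear form $\rho=\ve{f}^\top(s,\ve{y})+\ve{u}^\top\ve{z}$ with $\|\ve{f}\|=1$. The row is the unit vector $\ve{a}=(\ve{f},\eps D\ve{u})/\nu$, where $\nu^2=1+\eps^2\|D\ve{u}\|^2$. Its residual is $\eps\rho/\nu$. Projecting onto it makes $\rho$ zero by the update
\begin{equation}\label{eq:update}
(s,\ve{y})\leftarrow(s,\ve{y})-\ve{f}\rho/\nu^2,\qquad \ve{z}\leftarrow\ve{z}-\eps^2D^2\ve{u}\,\rho/\nu^2 .
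\end{equation}

\subsection{The Rows}

We need a finite substitute for the uniform distribution on the sphere of radius $\sqrt N$ in $\R^N$. Let $\E_{\rm sph}$ denote expectation over that sphere, and $\E_\Xi$ the average over a finite subset $\Xi$.

\begin{lemma}\label{lem:xi}
For an absolute even integer $C_0$, the sphere contains a set $\Xi=-\Xi$ of $C_0N^6$ points with the following properties.
\begin{enumerate}
\item[(a)] Every affine hyperplane contains at most $2N$ points of $\Xi$.
\item[(b)] Suppose the supremum of $|\psi|$ plus the total variation of $\psi$ on $[-M\nz,M\nz]$ is at most $V$. Then $|(\E_\Xi-\E_{\rm sph})[\chi\,\psi(\xi^\top\ve{z})]|\le VN^{-2}$ for each $\chi\in\{1,\xi_1,\dots,\xi_N\}$.
\end{enumerate}
In particular, for large $N$,
\begin{equation}\label{eq:moments}
\E_\Xi[\xi_j\,\xi^\top\ve{z}]=z_j+O(N^{-3/2}\nz),\qquad \tfrac12\nz\le\E_\Xi|\xi^\top\ve{z}|\le2\nz .
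\end{equation}
\end{lemma}

\begin{proof}
Take $C_0N^6/2$ independent uniform points and their negatives. Part (a) holds almost surely.

For a class of sets of VC dimension $d$, the expected uniform deviation of the empirical measure of $k$ independent points is $O(\sqrt{d/k})$ \cite[Theorem 8.3.23]{Ver}. Intersections of three half-spaces have VC dimension $O(N)$, so we may choose $\Xi$ with deviation $O(C_0^{-1/2}N^{-5/2})$ on all of them. Integrating over the level sets of $\chi$ shows that the error for $\chi\,1\{\xi^\top\ve{z}\in I\}$ is at most $N^{-2}$ for every interval $I$, if $C_0$ is large. Now write $\psi$ as a constant plus a difference of monotone functions, and integrate over their level sets. This gives (b).

Finally, $\E_{\rm sph}\xi\xi^\top=I$ and $\E_{\rm sph}(\xi^\top\ve{z})^4\le3\nz^4$, so $\nz/\sqrt3\le\E_{\rm sph}|\xi^\top\ve{z}|\le\nz$. Apply (b) to $\psi(t)=t$ and $\psi(t)=|t|$.
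\end{proof}

For $1\le j\le N$ define
\[
v_j=y_j+Mz_j,\qquad \ell_{j1}=z_j+20z_{j+1},\qquad \ell_{j2}=z_j-20z_{j+1},\qquad \ell_{j3}=-z_j .
\]
Table~\ref{tab:rows} lists the rows. The \emph{mass} of a form is the fraction of rows of $A$ that are copies of it. All rows other than the frequent ones are called \emph{rare}. Their total mass is $p'=p(3+3\eta^2+\eta^3)\le4p$. We take $m=3\beta|\Xi|/\eta^6$. Then every form has an integer number of copies, and this number is at least $\beta$. Consequently, any prescribed finite sequence of forms is selected with probability bounded below independently of $\eps$ and of the state.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|}
\hline
Name & Forms $\rho$ & Mass of each form\\ \hline
frequent rows & $s$,\quad $y_0$,\quad $\alpha s+\eta y_0$ & $(1-p')/3$\\
probes & $s+\xi^\top\ve{z}$\quad$(\xi\in\Xi)$ & $p/|\Xi|$\\
gates of level $j$ & $\alpha s+\eta v_j$,\quad $-\alpha s+\eta v_j$ & $\mu$\\
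setters of level $j$ & $v_j-\kappa\ell_{jl}$\quad$(l=1,2,3)$ & $\mu\eta^2$\\
balancer of level $j$ & $y_j-Hz_j$ & $\mu\eta^3$\\ \hline
\end{tabular}
\caption{The rows of $A$.}\label{tab:rows}
\end{table}

Here is the idea. A probe loads $s$ with a number of size about $\nz$. A setter stores a tiny signal in $v_j$. The two gates of level $j$ are then almost tied with the frequent row $\alpha s+\eta y_0$, and the sign of the signal decides which gate wins. This bias exerts a force on $z_j$ whose size does not depend on the size of the signal. The balancer prevents later steps from undoing the force. Averaged over the three signals, the force pushes $z_j$ toward zero when $|z_j|>20|z_{j+1}|$, and away from zero otherwise. The slowest surviving level therefore dies while its faster neighbor survives.

The choice of $H$ removes all correlation between registers and levels. The $(y_j,z_j)$ entry of $\frac1m\sum_i\ve{f}_i\ve{u}_i^\top$ is
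\[
2\mu\eta^2M+\mu\eta^2(3M-\kappa)-\mu\eta^3H=0 .
\]
The $(y_j,z_{j+1})$ entry cancels between the first two setters. The entries involving $s$ cancel by the symmetry of $\Xi$ and of the gates, and no row contributes to the other entries. Thus
\begin{equation}\label{eq:cov}
\frac1m\sum_i\ve{f}_i\ve{u}_i^\top=0,\qquad U:=\frac1m\sum_i\ve{u}_i\ve{u}_i^\top=p\,\E_\Xi\xi\xi^\top+p(5\eta^2+25\eta)I+o(1).
\end{equation}

\subsection{RK and MM Are Slow}

\begin{proposition}\label{prop:slow}
We have $\frac14p\eps^2d_N^2\le\lambda\le2p\eps^2d_N^2$, and parts (ii) and (iii) of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
By \eqref{eq:cov}, the quadratic form of $A^\top A/m$ equals, up to a factor $1-O_*(\eps^2)$, that of the block diagonal matrix with blocks $\frac1m\sum_i\ve{f}_i\ve{f}_i^\top$ and $\eps^2DUD$. The first block is positive definite and independent of $\eps$. By \eqref{eq:moments}, $\frac p2I\preceq U\preceq2pI$. This gives the bounds on $\lambda$. In particular $H^2\eps^2d_N^2\le Cn\lambda$, where $C$ depends on $\eta$ and hence only on $\beta$.

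The last entry of every row has absolute value at most $H\eps d_N$. So for any probabilities $\pi_i$, the matrix $\sum_i\pi_i\ve{a}_i\ve{a}_i^\top$ has an eigenvalue $\lambda'\le H^2\eps^2d_N^2$. Starting RK at a corresponding eigenvector gives $\E\ve{e}_k=(1-\lambda')^k\ve{e}_0$. Jensen's inequality proves (ii).

For (iii), start at the last coordinate vector, and consider states in which only $y_N$ and $z_N$ can be nonzero. If $|y_N|\le2M|z_N|$, the balancer of level $N$ has $|\rho|\ge(H-2M)|z_N|$, and all other rows have $|\rho|\le4M|z_N|$. Since $H\ge4M/\eta$, the balancer is selected, and then $y_N=Hz_N$. Now the setters of level $N$ have $|\rho|\ge H|z_N|$, and all other rows have $|\rho|\le6M|z_N|$. One of these setters is selected, and again $|y_N|\le2M|z_N|$. Both steps change only $y_N$ and $z_N$, so the alternation continues forever. Each selected row has $|\rho|\le2H|z_N|\le2Hd_N\|\ve{e}_k\|$. Hence $\|\ve{e}_{k+1}\|^2\ge(1-4H^2\eps^2d_N^2)\|\ve{e}_k\|^2$.
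\end{proof}

\section{Analysis of the Selection Bias}\label{sec:drift}

From now on we run SKM with sample size $\beta$ from $\|\ve{e}_0\|=1$. The error norm never increases, so $\nz\le1$ at all times.

\subsection{The Registers}

\begin{lemma}\label{lem:bounded}
There are a stopping time $k_1$ and a constant $W_*$ such that all registers are bounded by $W_*$ during the $T/\eps^2$ steps after $k_1$. The constant $W_*$ does not depend on $B,\kappa,\eps$, and $\mathbb P(k_1>1/\eps)\to0$ as $\eps\to0$, uniformly in $\ve{e}_0$.
\end{lemma}

\begin{proof}
Let $W=\max(|s|/\eta,\ |y_0|/\alpha,\ \max_j|v_j|/\alpha)$. Let $k_1$ be the first time at which the forms $s$, $y_0$ and the $N$ balancers have just been selected in succession. Its tail is geometric, uniformly in $\eps$ and $\ve{e}_0$. At that time $W\le C'$, where $C'$ denotes a constant depending only on $\eta$ and $N$.

With $\eps=0$ in \eqref{eq:update}, a gate acts by
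\begin{equation}\label{eq:gate}
s\leftarrow\eta^2s\mp\alpha\eta v_j,\qquad v_j\leftarrow\alpha^2v_j\mp\alpha\eta s .
\end{equation}
Since $\alpha^2+\eta^2=1$, this does not increase $W$. The same is true of the frequent rows. Every other row replaces one register by a value bounded in terms of $\eta$ and $N$. The true step differs from this one by at most $C'\eps^2(1+W)$. Therefore $1+W_{k+1}\le(1+C'\eps^2)(1+\max(W_k,C'))$, and the claim follows by iteration.
\end{proof}

Consider a \emph{block} of $B$ steps within this period, and condition on its initial state. Assume that $\nz\ge\theta$ initially. The vector $\ve{z}$ changes by only $O_*(\eps^2)$ during the block, and in estimates over the block it denotes the initial value. Because $\theta$ is fixed before $B,\kappa,\eps$, an error $o(1)$ can be absorbed into any positive multiple of $\nz$ that depends only on $\eta$ and $N$.

Number the steps $0,\dots,B-1$, with step $k$ leading from time $k$ to time $k+1$, and write
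\[
\av X=\frac1B\sum_{k<B}\E X_k .
\]
The following notions depend only on the samples drawn in the block, which are independent. They do not depend on which rows are selected.
\begin{itemize}
\item A step is \emph{rare} if its sample contains a rare row. A rare row is sampled \emph{alone} if the other $\beta-1$ sampled rows are frequent.
\item A \emph{flush} is a sample consisting of copies of $s$, followed immediately by a sample consisting of copies of $y_0$. It has probability $\gtrsim1$.
\item A time is \emph{quiet} if there has been a flush with no rare step after it.
\item A time $k$ is \emph{charged} if the last rare step before $k$ was taken at a quiet time and sampled a probe $\xi$ alone, and all samples since then consisted of copies of $y_0$. Put $S_k=|\xi^\top\ve{z}|$ in this case, and $S_k=0$ otherwise.
\end{itemize}
At a quiet time $s=y_0=0$. So a rare row sampled alone at a quiet time is selected, unless its residual is already zero. At a charged time, therefore, $y_0=0$ and $|s|=S+o(1)$. Summing over the last rare step gives
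\begin{equation}\label{eq:quiet}
\mathbb P(k\text{ is not quiet})\lesssim p+e^{-c_1k},\qquad c_1=c_1(\beta)>0.
\end{equation}

Put $w=(s^2+y_0^2)^{1/2}$, $\ V=\mu\eta\sum_j|v_j|$, and
\[
R=\frac1m\sum_i|\rho_i|,\qquad R'=V+w\,1\{\text{not charged}\}.
\]

\begin{lemma}\label{lem:averages}
We have $\av S\asymp p\nz$ and $\av{R'}\lesssim\eta p\nz$. At every time, $R\lesssim S+p\nz+R'$. In particular $\av R+\av{|s|}\lesssim p\nz$.
\end{lemma}

\begin{proof}
For the upper bound on $\av S$, sum over the time of the probe and use \eqref{eq:moments}. Each later sample consists of copies of $y_0$ with probability at most $1/3$. For the lower bound, keep only the case that the probe was sampled in the preceding step, and use \eqref{eq:quiet}.

We use the next observation three times. Suppose a pattern of at most three consecutive samples has probability $\pi\ge\pi_0(\eta,N)>0$. Suppose that $X_k$ is at most $o(1)$ plus the sum of nonnegative contributions $I_t$ over the steps $t$ since the last occurrence of the pattern. If there has been no occurrence, we allow an additional term bounded independently of $B,\kappa,\eps$. If $I_t$ is determined by the samples up to step $t$, then
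\begin{equation}\label{eq:renew}
\av X\lesssim\av I/\pi+o(1).
\end{equation}
Indeed, the absence of the pattern strictly between steps $t$ and $k$ is independent of $I_t$, and it has probability at most $(1-\pi)^{\lfloor(k-t-1)/3\rfloor}$.

First take $X=|v_j|$. A flush followed by a setter of level $j$ sampled alone leaves $v_j=o(1)$, and this pattern has probability $\gtrsim\mu\eta^2$. Up to errors whose total is $o(1)$, a gate of level $j$ increases $|v_j|$ by at most $\eta|s|$, the balancer increases it by at most $(H+M)|z_j|$, and no other row increases it. A form of mass $x$ is sampled with probability at most $\beta x$. So \eqref{eq:renew} gives
\[
\av{|v_j|}\lesssim\frac{\mu\eta\av{|s|}+\mu\eta^3H|z_j|}{\mu\eta^2}+o(1)\lesssim\frac{\av w}\eta+M|z_j|+o(1).
\]
Since $\sum_j|z_j|\le M\nz$, it follows that $\av V\lesssim p\av w+\eta p\nz$.

Next take $X=w$, with a flush as the pattern. A probe increases $w$ by at most $|\xi^\top\ve{z}|$, and a gate by at most $\eta|v_j|$, again up to negligible errors. No other row increases $w$. Thus $\av w\lesssim p\nz+\av V$. As $p$ is small, the last two bounds give
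\[
\av w\lesssim p\nz,\qquad\av V\lesssim\eta p\nz .
\]

Finally take $X=w\,1\{\text{not charged}\}$, with the same pattern. If $t$ is the last rare step before $k$, then $w_k$ is at most $w_t$ plus the increase at step $t$. The term $w_t1\{t\text{ rare}\}$ contributes $\lesssim p\av w$ to $\av I$, and gates contribute $\lesssim\av V$. By \eqref{eq:quiet}, probes that are not sampled alone at a quiet time contribute $\lesssim p^2\nz$. There remains a probe sampled alone at a quiet time. If $k$ is not charged, some later sample contained $s$ or $\alpha s+\eta y_0$. At the first such step $y_0=0$, so one of these two forms is selected, unless $s=0$ already. This multiplies $w$ by at most $\eta$. Such probes therefore contribute $\lesssim\eta p\nz$. Hence $\av{R'}\lesssim\eta p\nz$.

Summing over Table~\ref{tab:rows} gives $R\lesssim w+V+p\nz$, which implies the stated bound on $R$.
\end{proof}

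\subsection{The Drift of the Levels}

Let $h=\beta B\eps^2$, and let $\ve{z}'$ be the value of $\ve{z}$ at the end of the block.

\begin{proposition}\label{prop:drift}
There is $K=O_*(1)$ such that $\|\ve{z}'-\ve{z}\|\le Kh$ and
\begin{equation}\label{eq:drift}
\E[z_j'-z_j]=-h\,d_j^2\,(\omega z_j+F\vartheta_j),\qquad 1\le j\le N.
\end{equation}
The numbers $\omega\in[p/2,2p]$ and $F\in[\varphi\nz,1]$ depend on the initial state but not on $j$. Moreover $|\vartheta_j|\le4$, and
\begin{align*}
\vartheta_j\sgn z_j&\ge\tfrac12&&\text{if }\ |z_j|\ge20|z_{j+1}|+Kh,\\
\vartheta_j\sgn z_j&\le-\tfrac12&&\text{if }\ Kh\le|z_j|\le20|z_{j+1}|-Kh.
\end{align*}
\end{proposition}

\begin{proof}
The bound on $\|\ve{z}'-\ve{z}\|$ follows from \eqref{eq:update} and Lemma~\ref{lem:bounded}.

In a given state, say that one row \emph{beats} another if SKM prefers it. Let $G_i$ be the fraction of rows that beat row $i$. Let $L_i$ be the probability that row $i$ is not selected, given that it is sampled. Then
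\begin{equation}\label{eq:L}
L_i=1-(1-G_i)^{\beta-1}+O(1/m),\qquad |\rho_i|L_i\lesssim R .
\end{equation}
The second bound holds because $L_i\lesssim G_i$ and every row that beats $i$ has $|\rho|\ge|\rho_i|/2$.

Row $i$ is selected with probability $\frac\beta m(1-L_i)$. By \eqref{eq:update} and \eqref{eq:cov},
\begin{equation}\label{eq:split}
-\frac{\E[z_j'-z_j]}{hd_j^2}=(U\ve{z})_j-\Big\langle\frac1m\sum_iu_{ij}\rho_iL_i\Big\rangle+o(1).
\end{equation}
Put $\Gamma=\mu\eta Mp\nz=\eta p^2\nz/\sqrt N$. We evaluate \eqref{eq:split} up to an error $O(\eta\Gamma)$. For $N\ge\eta^{-8}$ this absorbs errors $O(N^{-3/2}\nz)$. By \eqref{eq:moments}, the first term is $p(1+5\eta^2+25\eta)z_j+O(\eta\Gamma)$. We treat the sum one kind of row at a time. Frequent rows have $\ve{u}=0$.

\emph{Setters and balancers.} By \eqref{eq:L} and Lemma~\ref{lem:averages}, those of level $j$ contribute at most a constant times $(\mu\eta^2M+\mu\eta^3H)\av R\lesssim\eta\Gamma$ in absolute value. The setters of level $j-1$ have $|u_{ij}|\le20\kappa$ and contribute $o(1)$.

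\emph{Probes.} Fix a state in the block. Let $G(t)$ be the fraction of rows with $|\rho|>t$, and let $\Lambda(t)=1-(1-G(t))^{\beta-1}$. The relation ``$i'$ beats $i$'' can differ from the relation $|\rho_{i'}|>|\rho_i|$ only when these two numbers are within $O_*(\eps^2)$. For a given row $i'$, the probes for which this happens have $\xi$ in two slabs of width $O_*(\eps^2)$, because $\nz\ge\theta$. By Lemma~\ref{lem:xi}(a), these slabs contain at most $4N$ points of $\Xi$ when $\eps$ is small. Counting pairs shows that the average of $|L_i-\Lambda(|\rho_i|)|$ over all probes is $O(N/|\Xi|)=O(N^{-5})$. We may therefore replace $L_i$ by $\Lambda(|\rho_i|)$, at a cost $O(N^{-4}(|s|+\nz))$.

The function $\Lambda$ is nonincreasing, and $\int_0^\infty\Lambda\le\beta\int_0^\infty G=\beta R$. Hence $\psi(t)=(s+t)\Lambda(|s+t|)$ has supremum norm and total variation $O(R)$. By Lemma~\ref{lem:xi}(b) and rotation invariance,
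\[
\E_\Xi[\xi_j\psi(\xi^\top\ve{z})]=\chi\,z_j/\nz+O(RN^{-2}),
\]
where $|\chi|\lesssim R$ and $\chi$ does not depend on $j$. After averaging over the block, the probes contribute $\omega'z_j+O(\eta\Gamma)$, where $|\omega'|\lesssim p^2$ and $\omega'$ does not depend on $j$. We put $\omega=p(1+5\eta^2+25\eta)+\omega'$.

\emph{Gates.} Only the gates of level $j$ contribute. Let $\rho_\pm=\pm\alpha s+\eta v_j$, and let $L_\pm$ be the average of $L_i$ over the copies of $\rho_\pm$. The contribution is $\mu\eta M\av\Psi$, where
\[
\Psi=-\rho_+L_+-\rho_-L_- .
\]
Call a time $k$ \emph{armed with label $l$} if both of the following hold.
\begin{itemize}
\item The last step before $k$ whose sample contained a setter or balancer of level $j$ was taken at a quiet time, and it sampled the setter $v_j-\kappa\ell_{jl}$ alone.
\item Every later step before $k$ whose sample contained a gate of level $j$ was taken at a quiet time.
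\end{itemize}
By \eqref{eq:gate}, at such a time
\begin{equation}\label{eq:signal}
v_j=\alpha^{2i}\kappa\,\ell_{jl}(\ve{z})+O_*(\eps^2)\quad\text{for some }0\le i\le B .
\end{equation}

A time can be unarmed for two reasons. The first is that no setter or balancer of level $j$ has yet been sampled, which has average probability $o(1)$. The second is that a spoiling step has occurred and no such row has been sampled since. A spoiling step samples, at level $j$, the balancer, or a setter together with another rare row, or a setter or gate at a time that is not quiet. By \eqref{eq:quiet}, step $t$ is spoiling with probability $\lesssim\mu\eta^3+\mu(p+e^{-c_1t})$. Each step samples a setter of level $j$ with probability $\gtrsim\mu\eta^2$. Summing over $t$ gives
\[
\av{1\{\text{unarmed}\}}\lesssim\frac{\mu\eta^3+\mu p}{\mu\eta^2}+o(1)\lesssim\eta .
\]
If $k$ is charged by a probe sampled at step $t$, then $k$ is armed exactly when $t$ is. The latter event is independent of the samples from step $t$ onward. Therefore $\av{S\,1\{\text{unarmed}\}}\lesssim\eta p\nz$.

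Permuting the three setters of level $j$ in all samples preserves the law of the samples and the value of $S$, and it permutes the labels. Hence, for each $l$,
\begin{equation}\label{eq:labels}
\av{S\,1\{\text{armed with label }l\}}=\tfrac13\av S+O(\eta p\nz).
\end{equation}

At unarmed times we use $|\Psi|\lesssim R\lesssim S+p\nz+R'$. At armed times that are not charged we use $|\Psi|\le2|s|+o(1)\le2R'+o(1)$. Together these times contribute $O(\eta p\nz)$ to $\av\Psi$.

Now consider a time that is charged and armed with label $l$. If $|s|\le\sqrt\kappa$, then $\Psi$ and $S$ are both $o(1)$. Otherwise $|v_j|\le22\kappa$ is much smaller than $|s|$, and $y_0=0$. Both gates then beat the copies of $y_0$ and are beaten by the copies of $s$. The rare rows have mass $O(p)$, so by \eqref{eq:L} both $L_+$ and $L_-$ lie within $O(p)$ of the interval
\[
\big[\,1-(2/3)^{\beta-1},\ 1-(1/3)^{\beta-1}\,\big].
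\]
The length $\delta$ of this interval is positive because $\beta\ge2$. It follows that $|\Psi|\le\alpha(\delta+O(p))S+o(1)$.

Suppose in addition that $|\ell_{jl}(\ve{z})|\ge Kh$, with $K=O_*(1)$ large. By \eqref{eq:signal}, $v_j$ has the sign of $\ell_{jl}(\ve{z})$, and $\eta|v_j|$ exceeds the $O_*(\eps^2)$ effect of the normalizations $\nu$. The gate whose residual has the sign of $v_j$ has $|\rho|=\alpha|s|+\eta|v_j|$, so it beats all copies of $\alpha s+\eta y_0$. The other gate has $|\rho|=\alpha|s|-\eta|v_j|$ and is beaten by all of them. Thus
\[
\Psi=\alpha(\delta+O(p))\,S\,\sgn\ell_{jl}(\ve{z})+o(1).
\]

Put $F=\frac13\mu\eta M\alpha\delta\av S$. It does not depend on $j$, and $F\asymp\Gamma$ by Lemma~\ref{lem:averages}. This determines $c_0$ with $F\ge c_0\Gamma=\varphi\nz$. By \eqref{eq:labels} and the estimates above, \eqref{eq:drift} holds with
\[
\vartheta_j=\sigma_1+\sigma_2+\sigma_3+O(\eta),
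\]
where $\sigma_l\in[-1,1]$, and $\sigma_l=\sgn\ell_{jl}(\ve{z})$ whenever $|\ell_{jl}(\ve{z})|\ge Kh$. The three signs sum to $\sgn z_j$ in the first region of the statement, and to $-\sgn z_j$ in the second. Choose $\eta$ so that the error $O(\eta)$ is at most $1/2$.
\end{proof}

\section{Analysis of the Cascade}\label{sec:cascade}

All parameters except $\eps$ are now fixed, and we let $\eps\to0$. Let $\ve{Z}_t$ be the value of $\ve{z}$ at time $k_1+tB$, for integers $0\le t\le T/h$. We stop this sequence as soon as $\|\ve{Z}_t\|<\theta$. Proposition~\ref{prop:drift} applies to every block before stopping. When $|Z_{t,j}|\ge Kh$, this coordinate cannot cross zero in one block, so
\begin{equation}\label{eq:abs}
\E\big[\,|Z_{t+1,j}|-|Z_{t,j}|\ \big|\ \text{past}\,\big]=-hd_j^2\big(\omega|Z_{t,j}|+F\vartheta_j\sgn Z_{t,j}\big).
\end{equation}

\subsection{Escape from Zero}

Proposition~\ref{prop:drift} does not determine the direction of the force when $|z_j|<Kh$. We must show that a level does not linger there while its slower neighbor is alive.

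\begin{lemma}\label{lem:escape}
Fix $j<N$ and $\zeta>0$. Call $t$ a \emph{visit} if the sequence has not stopped, $|Z_{t,j}|<Kh$, and $|Z_{t,j+1}|\ge\zeta$. The expected number of visits is bounded as $\eps\to0$, uniformly in $\ve{e}_0$.
\end{lemma}

\begin{proof}
Divide the indices into a bounded number of windows, each of length at most $\varphi\zeta/(32Kh)$. From a visit until the end of its window, $|Z_{t,j+1}|\ge\zeta/2$ and $|Z_{t,j}|\le\varphi\zeta/16$. During that period, whenever $|Z_{t,j}|\ge Kh$, the drift \eqref{eq:abs} is at least $hd_j^2\varphi\zeta/8$. The increments are at most $Kh$. By Azuma's inequality and a union bound over time, there is $K'$ independent of $\eps$ with the following property. Once $|Z_{t,j}|\ge K'h$ in this period, the probability of another visit in the window is at most $1/2$.

We show that $K'h$ can be reached from any visit. By \eqref{eq:moments} there is $\xi\in\Xi$ such that $x=\xi^\top\ve{Z}_t$ satisfies $|x|\ge\zeta/2$. Consider a fixed number of repetitions of the four projections
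\[
s,\qquad s+\xi^\top\ve{z},\qquad\alpha s+\eta v_j,\qquad y_j-Hz_j .
\]
Throughout, $z_j=O_*(\eps^2)$. Every repetition after the first begins with $y_j=Hz_j$. So the values of $\rho$ at its last three projections are $x$, $-\alpha x$ and $\alpha\eta x$, up to $O_*(\eps^2)$. By \eqref{eq:update}, such a repetition changes $z_j$ by
\[
\eps^2d_j^2\,x\,\big(\alpha\eta(M+H)-\xi_j\big)+O_*(\eps^4).
\]
We have $\alpha\eta H\ge4M$ and $|\xi_j|\le M$. These changes therefore have a common sign, and their size is at least a fixed multiple of $h$. After a number $L$ of blocks filled with repetitions, $|z_j|\ge K'h$. This sequence of projections has probability at least some $\pi>0$. Neither $L$ nor $\pi$ depends on $\eps$ or on the state.

Thus each visit has conditional probability at least $\pi/2$ of being followed by at most $L$ further visits in its window. The expected number of visits in a window is at most $2(L+1)/\pi$.
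\end{proof}

\subsection{Extinction of the Slow Levels}

\begin{proposition}\label{prop:cascade}
As $\eps\to0$, the probability that $\|\ve{Z}_t\|<\theta$ for some $t\le T/h$ tends to $1$, uniformly in $\ve{e}_0$.
\end{proposition}

\begin{proof}
Suppose instead that the probability of never stopping stays bounded below along a sequence of values $\eps\to0$ and of initial errors.

The martingale part of each $|Z_{t,j}|$ has at most $T/h$ increments, each bounded by $2Kh$. By Doob's inequality it tends to zero uniformly, in probability. By Lemma~\ref{lem:escape}, $h$ times the number of visits tends to zero in probability, for each $j$ and $\zeta$. A diagonal argument now selects a sequence of unstopped sample paths along which all these quantities tend to zero, for every $\zeta\in\{1,\frac12,\frac13,\dots\}$.

Give each block duration $h$. The linear interpolations of $(|Z_{t,j}|)_{j\le N}$ are bounded and $K$-Lipschitz. Along a subsequence they converge uniformly on $[0,T]$ to a Lipschitz function $\ve{q}\ge0$ with $\theta\le\|\ve{q}\|\le1$. We may also assume that the bounded step functions $\omega$ and $F$ converge weakly. Their limits, denoted by the same letters, satisfy $p/2\le\omega\le2p$ and $F\ge\varphi\|\ve{q}\|$. With $q_{N+1}=0$, we have almost everywhere
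\begin{align}
\dot q_j&\ge-d_j^2(\omega q_j+4F)&&\text{where }q_j>0,\label{eq:f1}\\
\dot q_j&\le-d_j^2(\omega q_j+F/2)&&\text{where }q_j>20q_{j+1},\label{eq:f2}\\
\dot q_j&\ge-d_j^2(\omega q_j-F/2)&&\text{where }q_j<20q_{j+1}.\label{eq:f3}
\end{align}
To obtain these, sum \eqref{eq:abs} over a compact time interval on which the stated strict inequality holds, apply the bounds on $\vartheta_j$, and pass to the limit. In the case of \eqref{eq:f3}, the blocks with $|Z_{t,j}|<Kh$ are visits for some fixed $\zeta$, so their total contribution vanishes.

Let $J\ge2$, and suppose $q_{J+1}=0$ from some time onward. By \eqref{eq:f2}, $q_J$ is nonincreasing from then on, so it stays at zero once it gets there. We claim that it gets there within time $12/(\varphi d_J^2)$.

While $q_J>0$, let $X=q_{J-1}/q_J$. Apply \eqref{eq:f2} to $q_J$. To $q_{J-1}$ apply \eqref{eq:f3} if $X<20$, and \eqref{eq:f1} otherwise. Since $d_{J-1}^2=(1+g)d_J^2$, this gives
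\[
\dot X\ge d_J^2\Big[-g\omega X+\frac F{q_J}\Big(\frac X2+(1+g)\iota\Big)\Big],\qquad
\iota=\begin{cases}1/2,&X<20,\\-4,&X\ge20.\end{cases}
\]
As $g\le1/8$, in both cases $X/2+(1+g)\iota\ge(1+X)/4$. Also
\[
\frac F{q_J}\ge\varphi\sqrt{1+X^2}\ge\frac23\varphi(1+X),\qquad g\omega X\le\frac\varphi3X\le\frac\varphi{12}(1+X)^2 .
\]
Therefore $\dot X\ge\varphi d_J^2(1+X)^2/12$. The quantity $1/(1+X)$ lies in $(0,1]$ and decreases at rate at least $\varphi d_J^2/12$. This proves the claim.

Apply the claim for $J=N,N-1,\dots,2$. By the definition of $T$, we get $q_2=\dots=q_N=0$ on $[T/2,T]$. On this interval \eqref{eq:f2} gives $\dot q_1\le-pq_1/2$, because $d_1=1$. Hence $\|\ve{q}(T)\|\le e^{-pT/4}<\theta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only (i) remains. Let $k_0=\lceil T/\eps^2\rceil$. The blocks above take at most $T/(\beta\eps^2)$ steps. By Lemma~\ref{lem:bounded} and Proposition~\ref{prop:cascade}, with probability tending to $1$ there is a time before $k_0$ at which $\nz<\theta$ and the registers are bounded by $W_*$. At that time $\|\ve{e}\|^2\le\theta^2/d_N^2+O_*(\eps^2)$. Since $T\ge d_N^{-2}$, for large $N$ we have
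\[
\theta^2/d_N^2\le4Te^{-pT/2}\le\tfrac12e^{-pT/4}.
\]
The error norm never increases. So for all sufficiently small $\eps$,
\[
\sup_{\|\ve{e}_0\|=1}\E\|\ve{e}_{k_0}\|^2\le e^{-pT/4}.
\]
The SKM errors form a Markov chain that commutes with scaling, so this bound can be iterated. For $k\ge k_0$,
\[
\E\|\ve{e}_k\|^2\le e^{-pT\lfloor k/k_0\rfloor/4}\|\ve{e}_0\|^2\le e^{-p\eps^2k/16}\|\ve{e}_0\|^2 .
\]
Both $g\sqrt N$ and $\varphi\sqrt N$ are positive constants depending only on $\beta$. By Proposition~\ref{prop:slow},
\[
\frac{p\eps^2}{16}\ge\frac{(1+g)^{N-1}}{32}\,\lambda\ge e^{c\sqrt n}\lambda,
\qquad
k_0\le\frac{2T}{\eps^2}\le\frac{96}{\varphi g\,d_N^2\eps^2}\le\frac{Cn}\lambda .
\]
Finally, $m=3\beta C_0N^6/\eta^6\le Cn^6$, and $\lambda\to0$ as $\eps\to0$.
\end{proof}

\section{Conclusion}

The smallest singular value determines the linear rate of RK, but it does not determine the linear rate of SKM for any fixed sample size of at least two. Choosing the larger of two residuals can change the direction in which the error settles, and this can be worth a factor of $e^{c\sqrt n}$ over both RK and MM. In particular, the rate is far from monotone in $\beta$, and one-step bounds cannot in general identify the best sample size.

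We have not determined the largest gain, which lies between $e^{c\sqrt n}$ and $(16\beta)^n$. It also remains open whether a fixed sample size can achieve a rate $\lambda^{1-c}$ along a family with $n=\lambda^{-o(1)}$, and whether the cascade occurs for matrices arising in applications.

\end{document}
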